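# Optimal Learning Times for Distributed Learning with Infinitely Many Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents learns an unknown parameter by averaging beliefs geometrically and applying Bayes' rule to private observations. Nedić, Olshevsky and Uribe bounded the time after which all beliefs concentrate near the true parameter, for countable and continuous hypothesis sets that satisfy covering conditions. We prove concentration bounds for arbitrary measurable hypothesis sets, with no covering condition. For bounded likelihood ratios and all sufficiently small target radii, we determine the worst-case learning time on every connected doubly stochastic network up to a universal constant. The topology enters through the sum of the largest transient entries of the powers of the weight matrix. We also give explicit bounds for unbounded likelihood ratios, in which the topology contributes only an additive delay.

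## I. Introduction

In sensor and social networks, the data needed to identify a parameter are often spread over many agents, each of which can talk only to its neighbors. A basic question is how long the agents must observe and communicate before all of them become, and remain, confident of an approximately correct answer.

Non-Bayesian learning rules, studied widely since [5], combine a consensus step with a local Bayesian update. For finitely many hypotheses there are finite-time bounds [6], [7], large deviation principles [8] and exact error asymptotics [9], [10]. Nedić, Olshevsky and Uribe [1] treated countable and continuous hypothesis sets. Their later papers [2], [3] develop the theory for Hellinger balls and compact subsets of $\mathbb R^d$, again using coverings and the same estimate of the network's effect. Wu and Uribe [4] prove consistency, Bernstein–von Mises theorems and contraction rates in expectation for Euclidean parameters.

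Theorem 1 of [1] gives a time after which, with probability $1-\rho$, all $n$ agents put mass $1-\sigma$ on a Kullback–Leibler (KL) ball of radius $r$ around the truth. When some hypothesis lies just outside the ball, that time is at least of order
$$
\frac{\log(1/\rho)}{r^2}+\frac1r\left(\log\frac1{\epsilon\sigma}+\frac{\log(1/\alpha)\log n}{1-\lambda}\right). \tag{1}
$$
Here $\epsilon$ bounds the initial belief on the truth from below, $\alpha$ bounds the likelihoods from below, and $\lambda$ is the consensus rate. The theorem also requires each KL band outside the ball to contain finitely many hypotheses. We remove this requirement and find the correct order of the learning time.

*This paper makes three contributions.* First, we prove an explicit bound of order $1/r$ in which the network term is not divided by $r$ (Theorem 1). For Hellinger balls it needs no bound on the likelihoods. Second, as our main result, we prove matching upper and lower bounds on the worst-case learning time (Theorem 2). For a fixed bound on the likelihood ratios and small $r$, this time has order
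$$
\frac1r\left[\log\frac1{\epsilon\sigma}+\frac{\log(1/\rho)}{n}+K\!\left(1+\frac{\log(1/\rho)}{\log(1/r)}\right)\right], \tag{2}
$$
where $K$ is an explicit function of the weight matrix. To our knowledge, no matching bounds were known for this learning time. Third, we extend the upper bounds to priors without atoms (Theorem 3).

Several tools come from earlier work. That tempered posteriors need no entropy condition is known in the centralized setting [11]–[13]. We decompose powers of the weight matrix by separation distance, as in [14], and we treat the largest coefficients of a random sum separately, as in [15]. Martingale arguments for sums of beliefs over a network go back to [5].

Section II states the model, and Section III relates the algorithm to a delayed tempered posterior. Sections IV and V treat priors with and without an atom at the truth. Section VI concludes.

**Notation:** Superscripts $i,j$ index agents and subscripts $k,t$ index time. We write $x_+=\max\{x,0\}$ and set $0^0=1$ and $0\cdot\infty=0$. The matrix $\Pi$ has all entries equal to $1/n$. The symbols $\mathbb P$ and $\mathbb E$ refer to the true law of the observations. *Ville's inequality* states that a nonnegative supermartingale $(M_k)_{k\ge N}$ satisfies $\mathbb P(\sup_{k\ge N} M_k\ge x)\le \mathbb EM_N/x$.

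## II. Problem Formulation

There are $n\ge2$ agents and a measurable hypothesis space $\Theta$. Agent $i$ has a jointly measurable family of densities $\ell^i(\cdot|\theta)$ on an arbitrary observation space. It observes $S^i_1,S^i_2,\dots$ with density $f^i=\ell^i(\cdot|\theta^*)$, and all observations are independent. Define
$$
y^i_t(\theta)=\log\frac{\ell^i(S^i_t|\theta)}{f^i(S^i_t)},\qquad \Lambda^i_\theta(x)=\log\mathbb E\,e^{xy^i_t(\theta)} .
$$
Since $\mathbb Ee^{y^i_t}\le1$, we have $\Lambda^i_\theta\le0$ on $[0,1]$. We measure the distance from $\theta^*$ by
$$
\gamma(\theta)=\frac1n\sum_{i}D_{KL}\big(f^i\,\|\,\ell^i(\cdot|\theta)\big),\qquad
\gamma_-(\theta)=-\sum_i\Lambda^i_\theta(1/n),\qquad
\gamma_+(\theta)=\frac1n\sum_i\Lambda^i_\theta(-1).
$$
The last two are the average Rényi divergences of orders $1-1/n$ and $2$. The KL ball of [1] is $\mathcal B_r=\{\gamma\le r\}$.

Let $h_i^2(\theta)=1-\mathbb Ee^{y^i_t/2}$ be the squared Hellinger distance of agent $i$. Jensen's inequality gives $\Lambda^i_\theta(1/n)\le\frac2n\Lambda^i_\theta(1/2)$, so $\gamma_-\ge\frac2n\sum_ih_i^2$. Concentration on $\{\gamma_-\le2r^2\}$ therefore implies concentration on the Hellinger balls of radius $r$ used in [1], [2].

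**Assumption 1.** The weight matrix $A=[a_{ij}]$ is doubly stochastic with positive diagonal, and the graph of its positive entries is strongly connected.

The next assumption is used only where it is named.

**Assumption 2.** There is $b\ge1$ such that $|y^i_t(\theta)|\le b$ for all $i$ and $\theta$ whenever $f^i(S^i_t)>0$.

In [1] the observation spaces are finite and all likelihoods exceed $\alpha$ on the support of $f^i$. This implies Assumption 2 with $b=\max\{1,\log(1/\alpha)\}$. Under Assumption 2 we put
$$
\beta=\frac{n-1}{n+b},\qquad\text{so that}\qquad 1\le\frac1\beta\le\min\Big\{2\Big(1+\frac bn\Big),\,2+b\Big\}.
$$

## III. Distributed Learning Algorithm

We study the rule of [1] without modification. Let $\bar\mu^i_k$ be the density of the belief $\mu^i_k$ with respect to a common dominating measure $d\theta$. The update is
$$
\bar\mu^i_k(\theta)\ \propto\ \ell^i(S^i_k|\theta)\prod_{j=1}^n\bar\mu^j_{k-1}(\theta)^{a_{ij}} .
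$$
By induction,
$$
\mu^i_k(B)=\frac{\int_Be^{Y^i_k}\,d\pi^i_k}{\int_\Theta e^{Y^i_k}\,d\pi^i_k},\qquad
Y^i_k=\sum_{t=0}^{k-1}\sum_j[A^t]_{ij}\,y^j_{k-t},\qquad
d\pi^i_k=\prod_j(\bar\mu^j_0)^{[A^k]_{ij}}\,d\theta . \tag{3}
$$
The arithmetic–geometric mean inequality gives $\pi^i_k\le\sum_j[A^k]_{ij}\mu^j_0$. The denominator in (3) thus has mean at most one and is almost surely finite. It is almost surely positive under the hypotheses of each theorem below.

### A. Connection with a Delayed Tempered Posterior

**Definition 1.** Let $s_t=1-n\min_{i,j}[A^t]_{ij}$ and $R_t=A^t-(1-s_t)\Pi$. Define
$$
\tau=\sum_{t\ge0}s_t,\qquad H=n\max_{i,j}\sum_{t\ge0}[R_t]_{ij}.
$$
For an integer $m\ge0$, let $K_i(m)$ be the sum of the $m$ largest numbers in the array $([R_t]_{ij})_{t\ge0,\,1\le j\le n}$. Interpolate linearly between integers, and put $K(m)=\max_iK_i(m)$.

The matrix $R_t$ is the transient part of $A^t$. It is nonnegative, its row and column sums equal $s_t$, and $R_0=I$.

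**Lemma 1.** Under Assumption 1:

(a) $s_t$ is nonincreasing, $\tau<\infty$, and $\sum_{t\ge k}s_t\le\tau^2/(k+1)$.

(b) $\max\{n,\tau\}\le H\le n\tau$.

(c) $K$ is nondecreasing, $\min\{m,1\}\le K(m)\le\min\{m,\tau\}$, and $K(xm)\le xK(m)$ for $x\ge1$.

(d) If $m>0$ and $c=K(m)/m$, then $\sum_{t,j}([R_t]_{ij}-c)_+\le K(m)$ for every $i$.

*Proof.* We have $A^{t+t'}=(1-s_ts_{t'})\Pi+R_tR_{t'}$, so $s_{t+t'}\le s_ts_{t'}$. Hence $s_t$ is nonincreasing. It decays geometrically because some power of $A$ is positive. The inequalities $\sum_{t\ge k}s_t\le s_k\tau$ and $(k+1)s_k\le\tau$ complete (a).

For each $i$, the array $([R_t]_{ij})_{t,j}$ has largest entry $1$ and total sum $\tau$, and $K_i$ is concave with $K_i(0)=0$. This gives (b) and (c).

Fewer than $m$ entries of the array exceed $c$, since otherwise $K_i(m)>cm=K(m)$. Their sum is at most $K(m)$, which proves (d). ∎

The following standard estimates indicate the sizes of these quantities; the proofs do not use them. If $|[A^t]_{ij}-1/n|\le\lambda^t$, then $s_t\le\min\{1,n\lambda^t\}$, so $\tau\le(2+\log n)/(1-\lambda)$. For lazy symmetric $A$, $\tau$ has the order of the mixing time, and $H$ is at most a constant times the maximal hitting time [19]. Lazy Metropolis weights therefore give $\tau\le H=O(n^2)$ on every connected graph [20].

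For $A=\Pi$ we have $K(m)=\min\{m,1\}$. For lazy walks on bounded-degree expanders, $K(m)$ has order $\log(1+m)$ when $1\le m\le n$. On a torus of fixed dimension $d$ it has order $m^{2/(d+2)}$ when $1\le m\le n^{1+2/d}$.

Let $\bar Y_k=\frac1n\sum_{t=1}^k\sum_jy^j_t$, with $\bar Y_0=0$. This is the log-likelihood ratio of a central observer who raises every likelihood to the power $1/n$.

**Proposition 1.** The numbers $\omega_l=s_{l-1}-s_l$, $l\ge1$, form a probability distribution with mean $\tau$, and $Y^i_k=U_k+V^i_k$, where
$$
U_k=\sum_{l\ge1}\omega_l\,\bar Y_{(k-l)_+},\qquad V^i_k=\sum_{t=0}^{k-1}\sum_j[R_t]_{ij}\,y^j_{k-t}.
$$

*Proof.* The first claim follows from Lemma 1(a), $s_0=1$ and $\sum_{l>t}\omega_l=s_t$. For the second, substitute $A^t=(\sum_{l\le t}\omega_l)\Pi+R_t$ in (3) and exchange the sums over $t$ and $l$. ∎

## IV. Countable Hypothesis Set

Throughout this section, $\mu^i_0(\{\theta^*\})\ge\epsilon$ for all $i$. This is the natural condition for a countable $\Theta$, but countability is never used. Since $Y^i_k(\theta^*)=0$, the denominator in (3) is at least $\epsilon$.

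**Theorem 1.** Let Assumption 1 hold, and let $r>0$ and $\sigma,\rho\in(0,1)$. With probability at least $1-\rho$,
$$
\mu^i_k(\{\gamma_-\le r\})\ge1-\sigma\qquad\text{for all $i$ and all }\ k\ge\tau+\frac1r\log\frac n{\epsilon\sigma\rho}.
$$
If Assumption 2 also holds, then with probability at least $1-\rho$,
$$
\mu^i_k(\mathcal B_r)\ge1-\sigma\qquad\text{for all $i$ and all }\ k\ge\tau+\frac{n+b}{n-1}\cdot\frac1r\log\frac n{\epsilon\sigma\rho}.
$$

For lazy Metropolis weights, Theorem 1 replaces the network term $O(bn^2\log n/r)$ of (1) by $O(n^2)$. It also replaces $1/r^2$ by $1/r$. Under Assumption 2 its dependence on $\rho$ can be improved further, and our main result says exactly how far.

**Definition 2.** The *worst-case learning time* $N^*=N^*(A,b,r,\epsilon,\sigma,\rho)$ is the least integer $N\ge0$ such that
$$
\mathbb P\big(\mu^i_k(\mathcal B_r)\ge1-\sigma\ \text{ for all $i$ and all }k\ge N\big)\ge1-\rho
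$$
for every hypothesis space, all likelihoods satisfying Assumption 2, and all initial beliefs with $\mu^i_0(\{\theta^*\})\ge\epsilon$.

For $r\le1$ we use the abbreviations
$$
u=\log\frac1{\epsilon\sigma},\quad v=\log\frac n\rho,\quad L=v+\log\frac1r,\quad \zeta=\Big(\log\frac1{Hr}\Big)_+,\quad m=\frac L{b+\zeta},
$$
$$
\Psi=\frac{bv}n+\min\{v,\ bK(m)\}. \tag{4}
$$

**Theorem 2.** There is a universal constant $C$ with the following property. Let Assumption 1 hold, let $b\ge1$, $0<r\le1$ and $\epsilon,\sigma,\rho\in(0,1/4]$, and put
$$
T=\tau+\frac{(1+b/n)\,u+\Psi}{r}.
$$

(a) $N^*\le CT$.

(b) If $r\le(4H)^{-2}$, then $N^*\ge T/C$.

For fixed $b$ and $r\le(4H)^{-2}$, the time $T$ has the order shown in (2). The part of the confidence cost that grows linearly in $\log(1/\rho)$ is divided by the number of agents. The remaining part, $bK(m)$, is caused by a few misleading observations that the network has not yet averaged out. It never exceeds $b\tau$, so up to a constant it never exceeds the corresponding term of (1).

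The factor $1+b/n$ is at most $2$ when $b\le n$. Part (b) shows that it cannot be removed when the number of hypotheses is unrestricted. Note that (b) concerns the class defined by Assumption 2, which is larger than the class in [1].

We prepare the proofs with four lemmas. Part (a) of the first is a comparison between KL and Hellinger-type divergences of a familiar kind; see [17].

**Lemma 2.** Let $y$ be a random variable with $|y|\le b$ and $\mathbb Ee^y\le1$, where $b\ge1$. Put $D=-\mathbb Ey$ and $\Lambda(x)=\log\mathbb Ee^{xy}$. Then:

(a) $\Lambda(x)\le-\dfrac{x(1-x)}{1+bx}D$ for $0\le x\le1$.

(b) $\Lambda(x)\le x\big(e^{2b(x_0-1)}-1\big)D$ for $x_0\ge1$ and $0\le x\le x_0$.

(c) $\Lambda(-x)\le xe^{3bx}D$ for $x\ge0$.

*Proof.* Let $G(z)=e^z-1-z=z^2\int_0^1(1-w)e^{wz}dw$. Then $0\le\mathbb EG(y)\le D$, and for all real $x$,
$$
\Lambda(x)\le\mathbb Ee^{xy}-1=-xD+\mathbb EG(xy). \tag{5}
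$$
We also use the identity
$$
\frac{(1+z)G(-z)}{z^2}=1-\int_0^1we^{-wz}dw,\qquad z>0, \tag{6}
$$
whose right side is increasing in $z$ and at least $1/2$.

(a) If $y\ge0$, then $G(xy)\le x^2G(y)$. If $y=-z<0$, then (6) gives $G(xy)\le x^2\frac{1+z}{1+xz}G(y)$. In both cases $G(xy)\le x^2\frac{1+b}{1+bx}G(y)$. Substitute this in (5).

(b) For $x\le1$ use (a). For $x\ge1$ the integral formula gives $G(xy)\le x^2e^{b(x-1)}G(y)$. Now use (5) and $x\le e^{b(x-1)}$.

(c) By (6), $y^2/2\le(1+b)G(y)$. Hence $G(-xy)\le x^2y^2e^{bx}/2\le2bx^2e^{bx}G(y)$. Now use (5) and $1+2bxe^{bx}\le e^{3bx}$. ∎

Taking $x=1/n$ in (a) shows that under Assumption 2,
$$
\gamma_-\ge\beta\gamma. \tag{7}
$$

The next lemma controls all agents and all later times at once.

**Lemma 3.** Let Assumption 1 hold. For every measurable $\varphi:\Theta\to[0,\infty)$ and every integer $N>\tau$,
$$
\mathbb P\Big(\int\varphi\, e^{Y^i_k}d\pi^i_k>1\ \text{ for some $i$ and some }k\ge N\Big)\le\sum_i\int\varphi\, e^{-(N-\tau)\gamma_-}\,d\pi^i_N .
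$$

*Proof.* Let $W^i_k$ be the density of the measure $e^{Y^i_k}\pi^i_k$. Then
$$
W^i_k=e^{y^i_k}\prod_j(W^j_{k-1})^{a_{ij}}\le e^{y^i_k}\sum_ja_{ij}W^j_{k-1}.
$$
The columns of $A$ sum to one and $\mathbb Ee^{y^i_k}\le1$. Hence $M_k=\sum_i\int\varphi W^i_k\,d\theta$, $k\ge N$, is a nonnegative supermartingale whenever $\mathbb EM_N<\infty$.

Each entry of $A^t$ has the form $(1-s_t)\frac1n+s_tw$ with $w\in[0,1]$. Hölder's inequality and $\Lambda^j_\theta(w)\le0$ give
$$
\Lambda^j_\theta([A^t]_{ij})\le(1-s_t)\Lambda^j_\theta(1/n).
$$
Summing over $j$ and $t<N$ yields $\mathbb Ee^{Y^i_N}\le e^{-(N-\tau)\gamma_-}$. So $\mathbb EM_N$ is at most the right side of the claim, and Ville's inequality finishes the proof. ∎

Call a measurable $\psi:\Theta\to[0,\infty)$ *normalized* if $\int\psi\,d\mu^j_0\le1$ for all $j$. Then $\int\psi\,d\pi^i_k\le1$ for all $i,k$.

**Lemma 4.** Let Assumption 1 hold, $r>0$ and $\rho\le1/4$. Let $g:\Theta\to[0,\infty)$ be measurable with $g\le\gamma_-$, and let $\psi$ be normalized and vanish on $\{g\le r\}$. With probability at least $1-\rho/2$,
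$$
\int\psi\,e^{Y^i_k+kg/8}\,d\pi^i_k\le1\qquad\text{for all $i$ and all }k\ge2\tau+8v/r .
$$

*Proof.* Let $N_l=2^l\lceil2\tau+8v/r\rceil$ for $l\ge0$. Apply Lemma 3 with $N=N_l$ and $\varphi=\psi e^{N_lg/4}$. Since $N_l-\tau\ge N_l/2$, the claim fails for some $k\in[N_l,2N_l]$ with probability at most
$$
ne^{-N_lr/4}\le n(\rho/n)^{2^{l+1}}.
$$
These bounds sum to at most $2\rho^2/n\le\rho/2$. ∎

To replace $v$ by $\Psi$, we take higher moments of the two parts in Proposition 1 separately. Below, $\rho\le1/4$, so $v\ge\log8$. Also $m\ge(v+\zeta)/(b+\zeta)\ge\min\{1,v/b\}$, so Lemma 1(c) gives $\Psi\ge1$.

**Lemma 5.** Let Assumptions 1 and 2 hold, $0<r\le1$ and $\rho\le1/4$. Let $\psi$ be normalized and vanish on $\mathcal B_r$. With probability at least $1-\rho/2$,
$$
\int\psi\,e^{Y^i_k+\beta k\gamma/8}\,d\pi^i_k\le1\qquad\text{for all $i$ and all }k\ge2\tau+112\,\Psi/r .
$$

*Proof.* Suppose first that $n<6b$ or $bK(m)>v/4$. Then $\Psi\ge v/6$, so $v/\beta\le2(v+bv/n)\le14\Psi$. The claim follows from (7) and Lemma 4, with $g=\beta\gamma$ and radius $\beta r$.

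Now suppose that $n\ge6b$ and $bK(m)\le v/4$. Write $\|\cdot\|_p$ for the norm in $L^p(\psi\pi^i_k)$. This measure has mass at most one, so $\|\cdot\|_2\le\|\cdot\|_p$ for $p\ge2$.

*The common part.* Put $p=n/(3b)\ge2$. Lemma 2(a) with $x=1/(3b)$ gives $\Lambda(x)\le-xD/2$. Hence
$$
\sum_j\int\psi\,e^{p(\bar Y_k+k\gamma/2)}\,d\mu^j_0,\qquad k\ge0,
$$
is a nonnegative supermartingale with initial value at most $n$. With probability at least $1-\rho/4$ it never exceeds $4n/\rho\le e^{2v}$. By Proposition 1,
$$
U_k+\frac{(k-\tau)\gamma}2\le\sum_l\omega_l\Big(\bar Y_{(k-l)_+}+\frac{(k-l)_+\gamma}2\Big).
$$
Using convexity of the exponential and $\pi^i_k\le\sum_j\mu^j_0$, we obtain on this event, for all $i,k$,
$$
\big\|e^{U_k+(k-\tau)\gamma/2}\big\|_2\le e^{2v/p}=e^{6bv/n}. \tag{8}
$$

*The transient part.* Put $c=K(m)/m$ and truncate the coefficients:
$$
\tilde V^i_k=\sum_{t<k}\sum_j\min\{[R_t]_{ij},c\}\,y^j_{k-t}.
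$$
By Lemma 1(d),
$$
|V^i_k-\tilde V^i_k|\le bK(m). \tag{9}
$$
Let $x_0=1+\zeta/(2b)$ and $q=x_0/c$. Then $1/q\le2bK(m)/L\le1/2$. Every coefficient of $q\tilde V^i_k$ lies in $[0,x_0]$. Independence, Lemma 2(b) and the definition of $H$ give
$$
\log\mathbb Ee^{q\tilde V^i_k}\le q(e^\zeta-1)H\gamma\le q\gamma/r .
$$
By Markov's inequality and a union bound, with probability at least $1-\rho/4$,
$$
\big\|e^{\tilde V^i_k-\gamma/r}\big\|_q^q\le\frac{4nk(k+1)}\rho\qquad\text{for all $i$ and all }k\ge1.
$$
Since $L\ge v\ge\log8$ and $2\log x\le x/4+2\log8$,
$$
\log\frac{4nk(k+1)}\rho\le2L+2\log(kr)\le4L+\frac{kr}4 . \tag{10}
$$
Dividing (10) by $q$ and using (9), we get
$$
\big\|e^{V^i_k-\gamma/r}\big\|_2\le e^{9bK(m)+kr/8}. \tag{11}
$$

*Combining the parts.* With probability at least $1-\rho/2$, both (8) and (11) hold for all $i$ and $k\ge1$. The Cauchy–Schwarz inequality then gives
$$
\int\psi\,e^{Y^i_k+(k-\tau)\gamma/2-\gamma/r}\,d\pi^i_k\le e^{9\Psi+kr/8}.
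$$
If $k\ge2\tau+112\Psi/r$ and $\gamma>r$, then
$$
\frac{(k-\tau)\gamma}2-\frac\gamma r\ \ge\ \frac{k\gamma}8+\Big(\frac{3k}8-\frac\tau2-\frac1r\Big)r\ \ge\ \frac{k\gamma}8+\frac{kr}8+9\Psi .
$$
The claim follows because $\beta\le1$. ∎

We can now prove the two theorems.

*Proof of Theorem 1.* Apply Lemma 3 with $\varphi=\mathbf 1\{\gamma_->r\}/(\epsilon\sigma)$ and $N=\lceil\tau+r^{-1}\log(n/(\epsilon\sigma\rho))\rceil$. The exceptional probability is at most $ne^{-(N-\tau)r}/(\epsilon\sigma)\le\rho$. Outside that event, the numerator in (3) for $B=\{\gamma_->r\}$ is at most $\epsilon\sigma$, and the denominator is at least $\epsilon$. The second statement follows from the first with radius $\beta r$, by (7). ∎

*Proof of Theorem 2(a).* Apply Lemma 5 with $\psi=\mathbf 1\{\gamma>r\}$. On its event, $\mu^i_k(\mathcal B_r^c)\le e^{-\beta kr/8}/\epsilon$ for all $i$ and $k\ge2\tau+112\Psi/r$. This is at most $\sigma$ once also $k\ge16(1+b/n)u/r$. ∎

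*Proof of Theorem 2(b).* Here $r\le1/64$, since $H\ge2$. We specify a model by a distribution $f$ on a finite set and functions $y(\cdot,\theta)$ with $|y|\le b$ and $\mathbb Ee^y\le1$. The likelihood is $fe^y$, with the remaining mass placed on an extra symbol of $f$-probability zero.

All agents use the same model and the prior that gives mass $\epsilon$ to $\theta^*$ and spreads the rest according to a distribution $\nu$ on $\{\gamma>r\}$. Put $X^i_k=\int e^{Y^i_k}d\nu$. Say that agent $i$ *fails* at time $k$ if $\log X^i_k\ge-u/2$. In that case $X^i_k\ge\sqrt{\epsilon\sigma}\ge4\epsilon\sigma$. The odds of $\mathcal B_r^c$ are then at least $3\sigma>\sigma/(1-\sigma)$, so $\mu^i_k(\mathcal B_r)<1-\sigma$. Consequently, if with probability greater than $\rho$ some agent fails at some time $k\ge\lfloor x\rfloor$, then $N^*>x$.

*Two base models.* In the first, there is one wrong hypothesis, with $y\equiv-2r$. Then $\gamma=2r$ and $X^i_k=e^{-\delta k}$ with $\delta=2r$.

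The second uses many hypotheses that together fit any sample, in the spirit of [18]. Let $f$ be uniform on $Q$ symbols. Let $\nu$ be uniform on the subsets $F$ of size $\lceil3rQ/b\rceil$, with $y=-(b/2)\mathbf 1_F$. Then $\gamma\ge3r/2$. A set $F$ that avoids the at most $nk$ observed symbols has $Y^i_k=0$. Given any finite horizon, we can take $Q$ so large that, for all data and all $k$ up to that horizon,
$$
X^i_k\ge\Big(1-\frac{|F|}{Q-nk}\Big)^{nk}\ge\Big(1-\frac{4r}b\Big)^{nk}\ge e^{-\delta k},\qquad\delta=\frac{8nr}b .
$$
We take the horizon beyond all times used below. Unless stated otherwise, we use the base model with the smaller $\delta$, so that
$$
\delta\le2r,\qquad\frac1\delta\ge\frac{1+b/n}{10r}.
$$

*Misleading observations.* Fix $J\in[0,b]$. Append to each observation an independent Bernoulli variable $\xi^j_t$ with mean $\delta e^{-J}$, and add $J\xi^j_t-\delta$ to $y^j_t$ for every wrong hypothesis. We have $\mathbb Ee^{J\xi-\delta}\le e^{-\delta}(1+\delta)\le1$. The new model therefore satisfies $\mathbb Ee^y\le1$, and by Jensen's inequality $\gamma$ has not decreased. It also satisfies $-b/2-\delta\le y\le b$, so Assumption 2 holds. For all data,
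$$
\log X^i_k\ge-2\delta k+J\sum_{t<k}\sum_j[A^t]_{ij}\,\xi^j_{k-t}. \tag{12}
$$

*Step 1: the prior.* By (12), every agent fails at time $\lfloor u/(4\delta)\rfloor$. Hence
$$
N^*\ge\frac{(1+b/n)u}{40r}. \tag{13}
$$

*Step 2: one misleading observation.* Take $J=\min\{b,v/2\}\ge1$. Consider the $\lfloor1/(2\delta)\rfloor+1$ consecutive times starting at $\lfloor J/(2\delta)\rfloor\ge1$. Each satisfies $2\delta k\le J+1$. If $\xi^i_k=1$ at such a time, the term $t=0$ of (12) gives $\log X^i_k\ge-1\ge-u/2$. There are at least $n/(2\delta)$ such pairs $(i,k)$, so a failure occurs with probability at least
$$
1-\exp(-ne^{-J}/2)\ge1-\exp\big(-\sqrt{\rho/2}\big)>\rho .
$$
The last inequality holds because $\sqrt{\rho/2}>\rho/(1-\rho)\ge-\log(1-\rho)$ for $\rho\le1/4$. Hence
$$
N^*\ge\frac{(1+b/n)\min\{b,v\}}{40r}. \tag{14}
$$

*Step 3: several misleading observations.* Put
$$
l=\Big\lfloor\frac{\log(1/\rho)}{b+\log(1/r)}\Big\rfloor,
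$$
and suppose $l\ge1$. Use the first base model, so $\delta=2r$, and take $J=b$ and $k=\lfloor bK(l)/(8r)\rfloor$.

Choose an agent $i$ and $l$ pairs $(t,j)$ whose entries $[R_t]_{ij}$ sum to $K(l)\ge1$. By Lemma 1(a), the pairs with $t\ge k$ contribute at most $\tau^2/(k+1)\le8r\tau^2\le1/2$. The pairs with $t<k$ therefore contribute at least $K(l)/2$. With probability at least $(2re^{-b})^l>\rho$, all of them have $\xi^j_{k-t}=1$. Since $A^t\ge R_t$ entrywise, (12) then gives $\log X^i_k\ge-4rk+bK(l)/2\ge0$. Hence
$$
N^*\ge\frac{bK(l)}{8r}. \tag{15}
$$

*Step 4: no informative observation.* Use instead one wrong hypothesis with $y=-b$ with probability $2r/b$ and $y=0$ otherwise. Then $\gamma=2r$. At time $k=\lfloor b\log(1/\rho)/(5nr)\rfloor$, all observations so far have $y=0$ with probability at least $e^{-4nkr/b}>\rho$. On that event $X^i_k=1$. Hence
$$
N^*\ge\frac{b\log(1/\rho)}{5nr}. \tag{16}
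$$

*Step 5: comparison with $T$.* We bound each term of $T$ by a universal multiple of $N^*$. Since $\tau\le H\le1/r$ and $u\ge1$, (13) covers both $\tau$ and $(1+b/n)u/r$.

Next, $\frac bn\log n\le(1+b/n)\min\{b,v\}$, because $\log n\le\min\{n,v\}$. So (14) and (16) cover $bv/(nr)$.

Finally, $r\le(4H)^{-2}$ and $n\le H$ imply $\log n\le\frac12\log\frac1r\le\zeta$. Therefore
$$
m\le\frac{2\log(1/\rho)+3\log(1/r)}{b+\log(1/r)}\le2l+5 .
$$
If $l\ge1$, then $K(m)\le7K(l)$, and (15) covers $\min\{v,bK(m)\}/r$. If $l=0$, then $\min\{v,bK(m)\}\le5\min\{b,v\}$, and (14) covers it. ∎

## V. Continuum of Hypotheses

We now allow the truth to have zero initial belief. The agents share a prior $\pi$, so $\pi^i_k=\pi$. Theorem 2 of [1] treats a uniform prior on a bounded subset of $\mathbb R^d$; here $\Theta$ and $\pi$ are arbitrary. In place of an atom we use a prior mass ratio of the type introduced in [16].

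**Definition 3.** Fix $r>0$, a measurable $g:\Theta\to[0,\infty)$ and a set $\Theta_0$ with $\pi(\Theta_0)>0$. A number $\kappa\ge1$ is *admissible* for $(g,\Theta_0)$ if
$$
\pi(\{g\le lr\})\le e^{\kappa l}\,\pi(\Theta_0)\qquad\text{for all integers }l\ge2 .
$$

The value $\max\{1,\log(1/\pi(\Theta_0))\}$ is always admissible.

**Theorem 3.** Let Assumption 1 hold, $0<r\le1$ and $\sigma,\rho\in(0,1/4]$.

(a) Let $g\le\gamma_-$ and $\Theta_0=\{\gamma_+\le r/16\}$, and let $\kappa$ be admissible for $(g,\Theta_0)$. With probability at least $1-\rho$, we have $\mu^i_k(\{g\le r\})\ge1-\sigma$ for all $i$ and all
$$
k\ge2H+\frac{48}r\Big(\kappa+\log\frac n{\sigma\rho}\Big).
$$

(b) Let Assumption 2 hold and $\Theta_0=\mathcal B_{\beta r/48}$, and let $\kappa$ be admissible for $(\gamma,\Theta_0)$. With probability at least $1-\rho$, we have $\mu^i_k(\mathcal B_r)\ge1-\sigma$ for all $i$ and all
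$$
k\ge C_b\left[\min\Big\{H,\frac\tau r\Big\}+\frac1r\Big(\kappa+\log\frac1\sigma+\frac vn+K(m)\Big)\right],
$$
where $C_b$ depends only on $b$.

Part (a) covers Hellinger balls, through $g=\frac2n\sum_ih_i^2$, and allows unbounded likelihood ratios such as those of Gaussian observations. When the truth has mass $\epsilon\le1/4$, the value $\kappa=\log(1/\epsilon)$ is admissible. Theorem 2(b) therefore shows that part (b) has the optimal worst-case order for fixed $b$ and $r\le(4H)^{-2}$.

As an example, let $\pi$ be uniform on a convex body in $\mathbb R^d$, and let $\gamma(\theta)$ lie between two positive constant multiples of $\|\theta-\theta^*\|^2$. Scaling about $\theta^*$ shows that $\kappa=O(d)$ is admissible in (b), with a constant depending only on $b$ and those multiples. The dimension then costs $O(d/r)$ steps, with no factor $\log(1/r)$.

*Proof of Theorem 3.* In (b), put $g=\gamma$. In both parts define
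$$
\psi=\frac{\mathbf 1\{g>r\}\,e^{-3\kappa g/r}}{\pi(\Theta_0)} .
$$
Summing over the shells $\{lr<g\le(l+1)r\}$ gives $\int\psi\,d\pi\le\sum_{l\ge1}e^{\kappa(l+1)-3\kappa l}<1$. So $\psi$ is normalized.

We bound the denominator by Jensen's inequality, as in [16]. Let $\pi_0$ be $\pi$ conditioned on $\Theta_0$, and put $\hat y^j_t=\int y^j_t\,d\pi_0$ and $\hat Y^i_k=\int Y^i_k\,d\pi_0$. These integrals are finite almost surely. In (a), this is because $|y|\le e^y+e^{-y}$ and $\mathbb Ee^{-y^j_t}\le e^{nr/16}$ on $\Theta_0$. Then
$$
\int e^{Y^i_k}\,d\pi\ge\pi(\Theta_0)\,e^{\hat Y^i_k}. \tag{17}
$$

*Part (a).* The stated times satisfy $k\ge2\tau+8v/r$ and $k\ge24\kappa/r$. By Lemma 4, with probability at least $1-\rho/2$, for all $i$ and all these $k$,
$$
\int_{\{g>r\}}e^{Y^i_k}d\pi=\pi(\Theta_0)\int\psi\,e^{Y^i_k+kg/8}\,e^{-(k/8-3\kappa/r)g}\,d\pi\le\pi(\Theta_0)\,e^{3\kappa-kr/8}. \tag{18}
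$$
Put $d_j=\int\Lambda^j_\theta(-1)\,d\pi_0\ge0$. Then $\frac1n\sum_jd_j\le r/16$, and Jensen's inequality gives $\mathbb Ee^{-\hat y^j_t-d_j}\le1$. The arithmetic–geometric mean step in the proof of Lemma 3 shows that
$$
\sum_i\exp\Big(-\hat Y^i_k-\sum_{t<k}\sum_j[A^t]_{ij}\,d_j\Big),\qquad k\ge0,
$$
is a nonnegative supermartingale with initial value $n$. Moreover, $\sum_{t<k}[A^t]_{ij}\le(k+H)/n$. By Ville's inequality, with probability at least $1-\rho/2$,
$$
\hat Y^i_k\ge-\frac{(k+H)r}{16}-2v\qquad\text{for all }i,k.
$$
Together with (17) and (18), this yields
$$
\log\mu^i_k(\{g>r\})\le3\kappa+2v-\frac{(k-H)r}{16}\le\log\sigma .
$$

*Part (b).* We have $\Psi\le b(v/n+K(m))$, $\tau\le\min\{H,\tau/r\}$ and $\beta\ge1/(2+b)$. For $C_b$ large enough, the stated times therefore satisfy $k\ge2\tau+112\Psi/r$ and $k\ge24\kappa/(\beta r)$. Lemma 5 and the calculation in (18) show that, with probability at least $1-\rho/2$, for all $i$ and all these $k$,
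$$
\int_{\mathcal B_r^c}e^{Y^i_k}\,d\pi\le\pi(\Theta_0)\,e^{3\kappa-\beta kr/8}. \tag{19}
$$

The variables $\hat y^j_t$ satisfy the hypotheses of Lemma 2. The numbers $D_j=-\mathbb E\hat y^j_t$ lie in $[0,b]$ and have average at most $\beta r/48$. For the rest of the proof, $\bar Y_k$, $U_k$, $V^i_k$ and $\tilde V^i_k$ are formed from $\hat y$ in place of $y$, so that $\hat Y^i_k=U_k+V^i_k$.

Let $p=n/(3b)$. By Lemma 2(c) with $x=1/(3b)$, the process $e^{-p(\bar Y_k+\beta kr/16)}$ is a supermartingale with initial value one. Ville's inequality and Proposition 1 give, with probability at least $1-\rho/4$,
$$
U_k\ge-\frac{\beta kr}{16}-\frac{6bv}n\qquad\text{for all }k. \tag{20}
$$

Let $c=K(m)/m\le1$ as before, and put $q=(1+\zeta)/(3bc)$. Then $1/q\le\min\{3b,\ 3b^2K(m)/L\}$. Lemma 2(c) gives
$$
\frac1q\log\mathbb Ee^{-q\tilde V^i_k}\le e^{1+\zeta}\sum_{t,j}[R_t]_{ij}D_j\le e^{1+\zeta}\min\{Hr,b\tau\}\le\Delta,
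$$
where $\Delta=e\,(1+\min\{Hr,b\tau\})$. The last step uses $e^\zeta Hr=1$ when $\zeta>0$. Apply Markov's inequality and the union bound as in Lemma 5, followed by the first inequality of (10) and by (9). With probability at least $1-\rho/4$, for all $i$ and $k\ge1/r$,
$$
V^i_k\ge-\Delta-7b^2K(m)-6b\log(kr). \tag{21}
$$

Combining (17) and (19)–(21), with probability at least $1-\rho$,
$$
\log\mu^i_k(\mathcal B_r^c)\le3\kappa+\frac{6bv}n+\Delta+7b^2K(m)+6b\log(kr)-\frac{kr}{16(2+b)}
$$
for all $i$ and all the stated $k$. For $C_b$ large enough, the right side is at most $\log\sigma$. ∎

## VI. Conclusions

The learning rule of [1] concentrates on arbitrary hypothesis spaces under a prior mass condition alone. For bounded likelihood ratios and $r\le(4H)^{-2}$, we determined its worst-case learning time up to a universal constant, jointly in the network, the likelihood bound, the prior mass and both tolerances. In that range the topology matters only through the function $K$.

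For larger radii our upper bounds still hold, but we have not shown that they are tight. The exact order in that range remains open, as does the sharp dependence on $b$ for priors without an atom.
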